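\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathcal{U}}

\title{Solvability of the monotonic method for control problems with concave dependence on the state: a proof by a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotonic algorithm decreases a cost functional by solving, at each step, a state equation in closed loop. Salomon and Turinici proved that this equation has a solution for a large enough penalization parameter when the dynamics is linear in the state, the cost is concave in the state, the data are regular in the control, and the state and adjoint are locally Lipschitz functions of the control. They construct an implicit feedback law, study its regularity, and insert it in a second fixed point iteration. We prove their theorem without constructing the feedback law. Existence, monotonicity and the criticality of a stationary iterate all follow from two properties of one explicit map: it is locally Lipschitz, and it bounds the increments of the cost. As in the original proof, the regularity hypotheses are understood uniformly on bounded sets.
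\end{abstract}

\section{Introduction}

This paper gives a short proof of the main theorem of Salomon and Turinici \cite[Theorem 3.5]{ST} on monotonic algorithms. These algorithms minimize a cost $J(v)$ attached to a controlled evolution equation. They pass from $v^k$ to $v^{k+1}$ by a feedback rule which couples the new state with the old adjoint state and forces $J(v^{k+1})\le J(v^k)$. The rule is implicit, so the existence of $v^{k+1}$ has to be proved.

Such schemes go back to Krotov \cite{Krotov}. In quantum control they were developed by Tannor, Kazakov and Orlov \cite{TKO}, Zhu and Rabitz \cite{ZR}, and Maday and Turinici \cite{MT}, for bilinear systems, where the feedback is given by a formula. Nonlinear versions of Krotov's method are studied in \cite{RNK}. A related feedback descent for semilinear equations appears in \cite{CPSA}, where the solvability of the closed loop is left aside.

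Salomon and Turinici treat a nonlinear dependence on a control with values in a Hilbert space, for dynamics linear in the state and costs concave in the state. Their proof, the only one we know, has two levels. A first Picard iteration defines a feedback law $\mathcal V_\theta$ pointwise. They then establish a growth bound for this implicit function, its continuity, and its Lipschitz dependence on the state, the last by linearizing the equation that defines it \cite[Lemma 3.4]{ST}. A second Picard iteration, which calls $\mathcal V_\theta$ at each step, closes the loop.

We show that the first level can be dropped. We work with an explicit map $\Gamma(w,v)$ on pairs of bounded controls, which is locally Lipschitz and satisfies
\[
J(w)-J(v)\le\big(\Gamma(w,v),w-v\big)_{L^2}.
\]
The new control is a fixed point of $w\mapsto v-\Gamma(w,v)/\theta$, which is a contraction near $v$ for large $\theta$. The inequality gives the decrease of $J$. Exchanging $v$ and $w$ in it shows that $\nabla J(v)=\Gamma(v,v)$, so the state equation is never differentiated with respect to the control. No estimate on $\mathcal V_\theta$ is needed, and the only result we quote is Banach's fixed point theorem. The hypotheses are those of \cite{ST}, with the uniform bounds that its proof uses written out in Section~\ref{sec:setting}.

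The ingredients are not new. The inequality above is \cite[Lemmas 3.1 and 3.3]{ST}, and we reprove it. The averaged gradient from which $\Gamma$ is built is known in numerical analysis as the mean value discrete gradient \cite{HLL}. In $\R^n$, discrete gradient equations with a small step are solved by contraction in \cite{NQ} and \cite[Section 4]{ERRS}. Our contribution is to see the whole closed-loop system as one equation of this kind in $L^\infty$, with $\Gamma$ acting as a one-sided discrete gradient of $J$.

Section~\ref{sec:setting} lists the assumptions. Section~\ref{sec:mono} introduces $\Gamma$, recalls the algorithm and proves the theorem. Section~\ref{sec:ex} contains two examples which delimit the assumptions.

\section{Problem formulation}\label{sec:setting}

Let $E$ and $\V$ be real Hilbert spaces; complex spaces are regarded as real ones. We write $u\cdot v$ and $|v|$ for the scalar product and norm of $E$, and $\langle X,Y\rangle$ and $\|X\|$ for those of $\V$. Controls belong to $\U=L^\infty(0,T;E)$. Relations between functions of $t$ hold almost everywhere.

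The functional to be minimized is
\[
J(v)=\int_0^T F\big(t,v(t),X_v(t)\big)\,dt+G\big(X_v(T)\big),
\]
where the integral is assumed to exist. The state $X_v$ and the adjoint state $Y_v$ solve
\begin{align}
\partial_tX_v+A(t,v)X_v&=B(t,v), & X_v(0)&=X_0,\label{eq:state}\\
\partial_tY_v-A^*(t,v)Y_v&=-\nabla_XF(t,v,X_v), & Y_v(T)&=\nabla_XG\big(X_v(T)\big).\label{eq:adj}
\end{align}
The linear operator $A(t,v)$ may be unbounded. For $X,Y\in\V$ consider the bilinear and linear forms
\[
\mathcal A(t,X,Y,v)=\langle Y,A(t,v)X\rangle,\qquad \mathcal B(t,Y,v)=\langle Y,B(t,v)\rangle .
\]
The hypotheses of \cite[Theorem 3.5]{ST} are the following.
\begin{itemize}
\item[(H1)] $F$ and $G$ are differentiable and concave in $X$.
\item[(H2)] $\mathcal A$, $\mathcal B$ and $F$ are $C^2$ in $v$. Their second derivatives in $v$ are bounded uniformly in $t$ and $v$ when $X,Y$ stay in a bounded set. Moreover $\nabla_vF$ is $C^1$ in $X$.
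\item[(H3)] Equations \eqref{eq:state} and \eqref{eq:adj} have solutions for each $v\in\U$, and $v\mapsto X_v$, $v\mapsto Y_v$ are locally Lipschitz from $\U$ to $L^\infty(0,T;\V)$.
\end{itemize}
They come with two conventions, which are tacit in \cite{ST}.
\begin{itemize}
\item[(C1)] Regularity is uniform: $\nabla_v\mathcal A$, $\nabla_v\mathcal B$, $\nabla_vF$ and $D_X\nabla_vF$ are bounded on bounded sets of $(t,v,X,Y)$. The first three are strongly measurable in $t$.
\item[(C2)] Solutions obey the product rule: $\langle Y_v,X_w-X_v\rangle$ is absolutely continuous on $[0,T]$, and its derivative is obtained from \eqref{eq:state} and \eqref{eq:adj} by Leibniz's formula.
\end{itemize}

\begin{rem}
The original proof relies on both conventions. The bounds on the gradients in $v$ underlie item 3 of \cite[Lemma 3.4]{ST}, and the bound on the mixed derivative is what yields the Lipschitz constant in item 5. Convention (C2) is the integration by parts in \cite[Lemma 3.1]{ST}. Section~\ref{sec:counter} shows that the theorem is false if (C1) is simply omitted.
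\end{rem}

\section{Monotonic algorithms}\label{sec:mono}

We first define the map $\Gamma$ and prove its two properties. The algorithm and the theorem follow.

\subsection{Tools}

Introduce the Hamiltonian and its averaged gradient:
\begin{align}
H(t,v,X,Y)&=F(t,v,X)+\mathcal B(t,Y,v)-\mathcal A(t,X,Y,v),\nonumber\\
\Delta(w,v;t,X,Y)&=\int_0^1\nabla_vH\big(t,v+\lambda(w-v),X,Y\big)\,d\lambda .\label{eq:Delta}
\end{align}
This is the function $\Delta$ given by the explicit formula of \cite[Lemma 3.3]{ST}. By the fundamental theorem of calculus,
\begin{equation}\label{eq:factor}
H(t,w,X,Y)-H(t,v,X,Y)=\Delta(w,v;t,X,Y)\cdot(w-v).
\end{equation}
For two controls $w,v\in\U$, set
\[
\Gamma(w,v)(t)=\Delta\big(w(t),v(t);t,X_w(t),Y_v(t)\big).
\]

\begin{lemma}\label{lem:lip}
$\Gamma$ is a locally Lipschitz map from $\U\times\U$ to $\U$.
\end{lemma}

\begin{proof}
On bounded sets, $\nabla_vH$ is Lipschitz in $v$ by (H2), and $\nabla_vF$ is Lipschitz in $X$ by (C1). The maps $\nabla_v\mathcal A$ and $\nabla_v\mathcal B$ are Lipschitz in $(X,Y)$ there, being bounded and bilinear or linear. Hence:
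\begin{itemize}
\item[(L)] $\nabla_vH$ is strongly measurable in $t$, and it is bounded and Lipschitz in $(v,X,Y)$ on bounded sets, uniformly in $t$.
\end{itemize}
In particular $\Gamma(w,v)\in\U$. By (H3), the last three arguments of $\nabla_vH(t,v+\lambda(w-v),X_w,Y_v)$ are locally Lipschitz functions of $(w,v)$ for the $L^\infty$ norms, uniformly in $\lambda\in[0,1]$. Apply (L) and integrate in $\lambda$.
\end{proof}

\begin{lemma}\label{lem:incr}
For all $w,v\in\U$,
\begin{equation}\label{eq:incr}
J(w)-J(v)\le\big(\Gamma(w,v),w-v\big)_{L^2}.
\end{equation}
\end{lemma}

\begin{proof}
We omit $t$ from the notation. The difference $Z=X_w-X_v$ satisfies $Z(0)=0$ and
\[
\partial_tZ+A(v)Z=R,\qquad R=B(w)-B(v)-\big(A(w)-A(v)\big)X_w .
\]
By \eqref{eq:adj} and the concavity of $F$,
\begin{align*}
\frac{d}{dt}\langle Y_v,Z\rangle&=\langle Y_v,R\rangle-\langle\nabla_XF(v,X_v),Z\rangle\\
&\le\langle Y_v,R\rangle+F(v,X_v)-F(v,X_w).
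\end{align*}
Adding $F(w,X_w)-F(v,X_v)$ and using \eqref{eq:factor}, we get
\begin{align*}
\frac{d}{dt}\langle Y_v,Z\rangle+F(w,X_w)-F(v,X_v)&\le H(w,X_w,Y_v)-H(v,X_w,Y_v)\\
&=\Gamma(w,v)\cdot(w-v).
\end{align*}
Integrate over $[0,T]$. The boundary term $\langle Y_v(T),Z(T)\rangle$ is at least $G(X_w(T))-G(X_v(T))$ by the concavity of $G$, and \eqref{eq:incr} follows.
\end{proof}

\subsection{The algorithm}

For $\theta>0$, the symbol $\mathcal V_\theta(t,v,X,Y)$ stands for the solution $u\in E$ of
\begin{equation}\label{eq:point}
\Delta(u,v;t,X,Y)=-\theta(u-v),
\end{equation}
whenever this solution exists and is unique. The scheme of \cite{ST} reads as follows.

\begin{algo}\label{algo}
Start from $v^0\in\U$. Given $v^k$:
\begin{enumerate}
\item compute $X_{v^k}$ from \eqref{eq:state}, then $Y_{v^k}$ from \eqref{eq:adj};
\item choose $\theta_k>0$ and find $v^{k+1}\in\U$ such that
\[
v^{k+1}(t)=\mathcal V_{\theta_k}\big(t,v^k(t),X_{v^{k+1}}(t),Y_{v^k}(t)\big).
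\]
\end{enumerate}
\end{algo}

\subsection{Solvability and monotonicity}

\begin{theorem}[{\cite[Theorem 3.5]{ST}}]\label{thm}
Assume (H1)--(H3), with the conventions (C1) and (C2).
\begin{enumerate}
\item For each $v\in\U$ there is $\theta^\star>0$ such that, for every $\theta>\theta^\star$, the system
\begin{align}
&\partial_tX_{v'}+A(t,v')X_{v'}=B(t,v'),\qquad X_{v'}(0)=X_0,\nonumber\\
&v'(t)=\mathcal V_\theta\big(t,v(t),X_{v'}(t),Y_v(t)\big)\label{eq:feedback}
\end{align}
has a solution with $v'\in\U$. In particular $\mathcal V_\theta$ is defined along this solution.
\item For each $v^0\in\U$ there is a sequence $(\theta_k)$ for which all steps of Algorithm~\ref{algo} can be carried out, and
\[
J(v^{k+1})-J(v^k)\le-\theta_k\|v^{k+1}-v^k\|_{L^2}^2 .
\]
\item If $v^{k+1}=v^k$, then $\nabla J(v^k)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Lemma~\ref{lem:lip} and (H3), there is a closed ball $S\subset\U$ with centre $v$ and radius $r>0$ on which $\Gamma(\cdot,v)$ is $L$-Lipschitz and bounded by some $M>0$, and $w\mapsto X_w$ is bounded. For $\theta>\max(L,M/r)$, the map
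\[
\Phi(w)=v-\frac1\theta\,\Gamma(w,v)
\]
sends $S$ into $S$ and is a contraction. Its fixed point $v'$ satisfies
\begin{equation}\label{eq:fixed}
\Gamma(v',v)=-\theta(v'-v).
\end{equation}
That is, $u=v'(t)$ solves \eqref{eq:point} with the data $(t,v(t),X_{v'}(t),Y_v(t))$.

It remains to see that there is no other solution $u$. By (H2) and \eqref{eq:Delta}, the left side of \eqref{eq:point} is $K$-Lipschitz in $u$ on all of $E$, where $K$ depends only on $\sup_{w\in S}\|X_w\|_\infty$ and $\|Y_v\|_\infty$. Two solutions thus satisfy $\theta|u_1-u_2|\le K|u_1-u_2|$, and they coincide if $\theta>K$. So \eqref{eq:feedback} holds for every $\theta>\theta^\star=\max(L,M/r,K)$.

\medskip
2. Apply item 1 inductively, with any $\theta_k>\theta^\star(v^k)$. Substituting \eqref{eq:fixed} in \eqref{eq:incr} gives the inequality.

\medskip
3. Write \eqref{eq:incr} for the pairs $(w,v)$ and $(v,w)$:
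\[
\big(\Gamma(v,w),w-v\big)_{L^2}\le J(w)-J(v)\le\big(\Gamma(w,v),w-v\big)_{L^2}.
\]
By Lemma~\ref{lem:lip}, both bounds equal $(\Gamma(v,v),w-v)_{L^2}+O(\|w-v\|_\infty^2)$ as $w\to v$. Hence $J$ is Fr\'echet differentiable on $\U$, with $\nabla J(v)=\Gamma(v,v)$. If $v^{k+1}=v^k$, then \eqref{eq:fixed} says that $\Gamma(v^k,v^k)=0$.
\end{proof}

\begin{rem}
The proof is constructive. The iterates $w_0=v$, $w_{n+1}=\Phi(w_n)$ satisfy $\|w_n-v'\|_\infty\le r(L/\theta)^n$. Each requires one solution of the linear equation \eqref{eq:state} and one evaluation of \eqref{eq:Delta}. No nonlinear equation is solved along the way.
\end{rem}

\begin{rem}\label{rem:weak}
Apart from the constant $K$, we used (H2) and (C1) only through (L). The theorem therefore holds when they are replaced by the requirement that $H$ be $C^1$ in $v$ and satisfy (L), provided the update is written as \eqref{eq:fixed} instead of \eqref{eq:feedback}. This version needs no second derivative and no bound that is global in $v$.
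\end{rem}

\begin{rem}
The argument at a control $v$ uses the bounds in (C1) only within a fixed distance of the curve $t\mapsto(t,v(t),X_v(t),Y_v(t))$. If $\dim E<\infty$ and the states and adjoint states are continuous in $\V$, this curve is relatively compact. In that case it is enough that the four maps in (C1) be jointly continuous.
\end{rem}

\section{Examples}\label{sec:ex}

The first example uses the extra generality of Remark~\ref{rem:weak}. The second explains why (C1) appears in the statement.

\subsection{(I): Quantum control with polynomial coupling}

Take $E=\R^m$ and $\V=\C^N$, with $\langle Y,X\rangle=\mathrm{Re}(Y^*X)$. Let $B=0$ and
\[
A(v)=i\Big(\mu_0+\sum_{j=1}^np_j(v)\mu_j\Big),\qquad F=\alpha|v|^2,\qquad G(X)=-\langle X,OX\rangle .
\]
Here $\alpha>0$, the $p_j$ are real polynomials, the matrices $\mu_j$ and $O$ are Hermitian, and $O\ge0$. Conditions (H1) and (C2) are clear. The propagators are unitary, so Duhamel's formula gives
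\begin{align*}
\|X_w-X_v\|_\infty&\le T\|X_0\|\,\|A(w)-A(v)\|_\infty,\\
\|Y_w-Y_v\|_\infty&\le4T\|O\|\,\|X_0\|\,\|A(w)-A(v)\|_\infty ,
\end{align*}
and (H3) follows. Since $H$ is a polynomial, (C1) and (L) hold.

If all $p_j$ have degree at most two, (H2) holds and Theorem~\ref{thm} applies. For the cubic coupling $v_1^2v_2$ of \cite[Section 4.3]{ST}, the derivative $D_{vv}\mathcal A$ is unbounded in $v$, so (H2) fails. Remark~\ref{rem:weak} still applies, in every degree: for large $\theta$, equation \eqref{eq:fixed} has a solution $v'$, and $J(v')-J(v)\le-\theta\|v'-v\|_{L^2}^2$.

\subsection{(II): A problem without uniform bounds}\label{sec:counter}

Take $E=\V=\R$, $A=0$, $F=0$, $G(X)=X$ and $B(t,v)=t^{-1/2}v$. Then $Y_v=1$ and $X_v(t)=X_0+\int_0^ts^{-1/2}v(s)\,ds$. Conditions (H1)--(H3) and (C2) hold, but $\nabla_v\mathcal B$ is unbounded near $t=0$. We have $\mathcal V_\theta(t,v,X,1)=v-\theta^{-1}t^{-1/2}$. For $v=0$ the closed-loop equation is $\partial_tX=-1/(\theta t)$, which has no solution with $X(0)=X_0$, whatever $\theta>0$. Some uniformity is thus needed in any proof of Theorem~\ref{thm}.

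\section{Conclusion}

Under the hypotheses of Salomon and Turinici, read uniformly on bounded sets, one step of the monotonic algorithm is the equation $v'+\Gamma(v',v)/\theta=v$, with $\Gamma$ explicit and locally Lipschitz. For large $\theta$ a single contraction solves it. One inequality then gives both the decrease of the cost and its gradient, and the regularity theory of the implicit feedback law is not needed.

\end{document}
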